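# An Efficient Approximation Scheme for the Weighted Feedback Vertex Set Problem in Minor-Free Graphs with an Application to Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *feedback vertex set* is a set of vertices whose deletion turns an undirected graph into a forest. For every fixed graph $H$, a deterministic algorithm is given that takes an $H$-minor-free graph with arbitrary nonnegative vertex weights and finds a feedback vertex set of weight at most $1+\varepsilon$ times the minimum. Its running time is $2^{O(1/\varepsilon^4)}$ times a polynomial whose degree does not depend on $\varepsilon$. To our knowledge, no scheme of this kind was available for arbitrary weights, even in planar graphs.

The main step finds, in polynomial time, a set of vertices that weighs $O(1/\varepsilon^3)$ times the minimum and contains a nearly optimal solution. All other vertices can then be treated as *blackout* vertices, which no solution may use. The scheme also applies to minimum-weight loop cutsets of Bayesian networks whose splitting graphs exclude a fixed minor.

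## 1 Introduction

Let $G$ be an undirected graph in which each vertex $v$ has a weight $w(v)$, either a nonnegative rational number or $\infty$. Vertices of infinite weight are called *blackout vertices*, and we assume that no cycle consists only of them. The total weight of a set $S$ of vertices is written $w(S)$. The *weighted feedback vertex set (WFVS) problem* asks for a set $F$ of least weight such that $G-F$ is a forest. We denote this least weight by $\mu(G)$.

An *approximation scheme* receives $(G,w)$ and a number $0<\varepsilon\le 1$. It returns a solution of weight at most $(1+\varepsilon)\mu(G)$, in time that is polynomial for each fixed $\varepsilon$. The scheme is *efficient* if its running time is $f(\varepsilon)N^{O(1)}$, where $N$ is the length of the input and the exponent does not depend on $\varepsilon$.

Bar-Yehuda, Geiger, Naor, and Roth [BaGNR98] obtained a performance ratio of 10 for the WFVS problem in planar graphs. They also noted that the problem generalizes vertex cover, for which Baker [Bak94] had given a scheme in planar graphs. The ratio 2 was subsequently reached in all graphs [BaBF99, BeG96].

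For unit weights, much more is known. Kleinberg and Kumar [KlK01] gave a scheme for planar graphs, and Demaine and Hajiaghayi [DeH05] gave an efficient one. Fomin, Lokshtanov, Raman, and Saurabh [FLRS11] gave an efficient scheme for every class that excludes a minor. Le and Zheng [LeZ20] showed that local search is a scheme in these classes.

The method of [FLRS11] deletes $\varepsilon\mu(G)$ vertices so as to leave a graph of bounded treewidth. With weights, a set this light need not exist (Proposition 12). For arbitrary weights, the best result we know of is the scheme of Cohen-Addad, Colin de Verdière, Klein, Mathieu, and Meierfrankenfeld [CoC+16]. It applies to planar and bounded-genus graphs, and the degree of its running time depends on $\varepsilon$.

We give a deterministic efficient scheme for arbitrary weights in every class that excludes a fixed minor. Its running time is
$$2^{O(1/\varepsilon^4)}N^{O(1)},$$
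where the hidden constants depend only on the excluded minor (Theorem 10).

In Section 2 we prove the main ingredient. In a graph that excludes a fixed minor, one can find in polynomial time a *candidate set* $C$ such that $w(C)=O(\mu(G)/\varepsilon^3)$ and $C$ contains a feedback vertex set of weight at most $(1+\varepsilon)\mu(G)$ (Theorem 8). This is an approximate counterpart of the Nemhauser–Trotter theorem for vertex cover [NT75]. The difficulty is that the weights may range over many scales, and the vertices of each scale may weigh as much as the optimum. The proof shows that an expensive vertex is needed only if it lies on a cycle of expensive vertices or is a junction of many cheaper cycles. After one representative is kept on each unbranched path, the total weight of such vertices can be bounded over all scales at once.

In Section 3 we make every vertex outside $C$ a blackout vertex and contract the trees that these vertices form. We then show that deleting a small fraction of $C$, and no blackout vertex, leaves bounded treewidth. Section 4 applies the scheme to the loop cutset problem of Bayesian inference.

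Several ideas come from earlier work. The overall plan of finding a light structure that contains a good solution, and then thinning it, is Klein's [Kl08], who used it for the traveling salesman problem. Sets that meet every cycle twice were constructed through multicuts in forests by Misra [Mi20] and by Blažej et al. [BlC+21]. Our rules for petals and saturated pairs are weighted, approximate versions of rules used in kernels for the unweighted problem [Th10]. Blackout vertices, and the use of the lightest vertex on a path of degree-2 vertices, appear in [BaGNR98].

## 2 The Candidate Set

Throughout Sections 2 and 3, an integer $h\ge4$ is fixed, and constants hidden in $O(\cdot)$ depend only on $h$. The graph $G$ is simple and has no $K_h$ minor, and its weights are positive integers.

These assumptions lose no generality. An $H$-minor-free graph has no $K_h$ minor for $h=\max\{4,|V(H)|\}$. Vertices of weight zero can be taken into the solution and deleted. Subdividing every edge twice by blackout vertices makes the graph simple, and it creates no $K_h$ minor because $h\ge4$. Rational weights can be scaled to integers. Finally, each blackout vertex can be given a weight larger than twice the sum of all finite weights. No solution within a factor 2 of the optimum then contains it.

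We write $x^+=\max\{x,0\}$. For each *level* $j=0,1,2,\dots$, let
$$V_j=\{v: w(v)\ge 2^j\}.$$
The number of nonempty levels is polynomial in the length of the input. Summing a geometric series gives, for every vertex set $S$,
$$w(S)\;\le\;\sum_j 2^j\,|S\cap V_j|\;\le\;2w(S). \tag{1}$$

The *cyclomatic number* of a graph is its number of edges, minus its number of vertices, plus its number of components. It is zero exactly for forests. Deleting a vertex of degree $d$ lowers it by an amount between 0 and $(d-1)^+$, and by at least 1 if the vertex lies on a cycle.

In this section the excluded minor is used only through the next lemma. Bounds of this type are standard in kernelization (see, e.g., [GaH+17]).

**Lemma 1** *There is a constant $c=c(h)$ with the following property. Let $S$ be a set of vertices in a $K_h$-minor-free graph, and let $R_1,\dots,R_m$ be disjoint connected vertex sets outside $S$. Let $N_i$ be the set of neighbors of $R_i$ in $S$. Then:*

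*(a) the sum of $|N_i|$ over all $i$ with $|N_i|\ge h$ is at most $c|S|$;*

*(b) there are at most $c|S|$ distinct nonempty sets among $N_1,\dots,N_m$.*

**Proof.** By Mader's theorem [Ma67], there is an integer $d=d(h)$ such that a simple $K_h$-minor-free graph on $s$ vertices has at most $ds$ edges.

Start with the edgeless graph $J$ on $S$ and scan $i=1,\dots,m$. If $N_i$ contains two vertices that are nonadjacent in $J$, join one such pair and call $i$ *used*. The final $J$ is a minor of the given graph, so at most $d|S|$ indices are used. Every nonempty subgraph of $J$ has a vertex of degree at most $2d$, so $J$ has at most $4^d|S|$ nonempty cliques. If $i$ is unused, then $N_i$ is a clique of $J$. This gives (b) with the constant $d+4^d$.

Since $J$ has no clique of size $h$, every $i$ with $|N_i|\ge h$ is used. Contract each such $R_i$ to a vertex. These vertices and $S$ span a minor with at most $(d+1)|S|$ vertices, and hence with at most $d(d+1)|S|$ edges. This gives (a). □

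### 2.1 Meeting every cycle twice

A *double feedback vertex set* is a set that contains at least two vertices of every cycle. Every such set may be far heavier than $\mu(G)$. The next lemma shows that a fairly light one exists once some vertices have been committed to the solution, at almost no loss. From now on, $K\ge2$ is an integer parameter.

**Lemma 2** *One can find in polynomial time a set $P$ and a double feedback vertex set $M$ of $G-P$ such that*
$$w(P)+\mu(G-P)\le(1+1/K)\,\mu(G)\qquad\text{and}\qquad w(M)\le 6K\mu(G).$$

**Proof.** Compute a feedback vertex set $F$ with $w(F)\le2\mu(G)$ [BaBF99, BeG96]. A *petal* is a cycle with exactly one vertex in $F$, called its *center*. A petal is determined by its center and the two neighbors of the center on it, so the number of petals is polynomial.

Put $w'(v)=Kw(v)$ for $v\in F$ and $w'(v)=w(v)$ otherwise. Let $x$ be an optimal solution of the linear program
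$$\text{minimize }\sum_v w'(v)x_v\quad\text{subject to }x\ge0\text{ and }\sum_{v\in\Gamma}x_v\ge1\text{ for every petal }\Gamma.$$
Let $y$ be an optimal dual solution, so that $\sum_{\Gamma\ni v}y_\Gamma\le w'(v)$ for every $v$. Let $F^*$ be a minimum-weight feedback vertex set. Its indicator vector is feasible, so the value of the program is at most $K\mu(G)$.

Define $P=\{z\in F: x_z\ge1/2\}$. By complementary slackness, the petals with center $z\in P$ have total $y$-value exactly $Kw(z)$. A petal whose center is not in $F^*$ contains a vertex of $F^*\setminus F$. Therefore
$$K\,w(P\setminus F^*)\;\le\;\sum_{v\in F^*\setminus F}\ \sum_{\Gamma\ni v}y_\Gamma\;\le\;\mu(G).$$
Together with $\mu(G-P)\le w(F^*\setminus P)$, this proves the first inequality.

Root every tree of $G-F$. For $v\notin F$, let $s(v)$ be the sum of $x$ along the path from the root to $v$, both ends included. Let $I_v$ be the interval $(s(v)-x_v,\,s(v)]$. For $\theta\in[0,1/4)$, let $Q_\theta$ consist of the vertices $v\notin F$ for which $I_v$ meets $\theta+\frac14\mathbb Z$.

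Consider a petal whose center is not in $P$. Its path in $G-F$ has $x$-value greater than $1/2$. This path is the union of two descending paths, and one of them has $x$-value greater than $1/4$. The intervals along that descending path fit together into one interval of length greater than $1/4$. Hence the petal meets $Q_\theta$ for every $\theta$.

For uniformly random $\theta$, the vertex $v$ belongs to $Q_\theta$ with probability at most $4x_v$. There are only linearly many distinct sets $Q_\theta$, so we can find one, say $Q$, with $w(Q)\le4K\mu(G)$.

Put $M=(F\setminus P)\cup Q$. Every cycle of $G-P$ meets $F\setminus P$. If it does so only once, then it is a petal and also meets $Q$. Finally, $w(M)\le(2+4K)\mu(G)\le 6K\mu(G)$. □

### 2.2 Pieces and saturated pairs

From here through Lemma 7, we assume that $G$ comes with a double feedback vertex set $M$. These results will be applied to $G-P$. The vertices of $M$ are called *hubs*, and we put $M_j=M\cap V_j$.

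A *$j$-piece* is a connected component of $G[V_j\setminus M]$. Each $j$-piece is a tree, and it is contained in an $i$-piece for every $i<j$. Let $N_j(R)$ be the set of neighbors in $M_j$ of a $j$-piece $R$. Each of these neighbors is joined to $R$ by exactly one edge, because a second edge would close a cycle with a single hub. The $j$-piece $R$ is *small* if $|N_j(R)|<h$, and *large* otherwise.

Lemma 1(a) controls the large pieces. There may be arbitrarily many small pieces, but then many of them join the same two hubs. For a pair $e=\{a,b\}$ of distinct hubs, let $\omega(e)=\min\{w(a),w(b)\}$. Let $m_j(e)$ be the number of small $j$-pieces $R$ with $e\subseteq N_j(R)$. Note that $m_j(e)>0$ implies $2^j\le\omega(e)$. Define
$$\ell_j(e)=\sum_{i\le j}2^i\,(m_i(e)-1)^+ .$$
The pair $e$ is *saturated at level $j$* if $\ell_j(e)\ge K\omega(e)$. It is *saturated* if this holds at some level. Let $\mathcal E$ be the set of pairs $e$ with $m_j(e)>0$ for some $j$.

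**Lemma 3** $\displaystyle\sum_{e\in\mathcal E}\omega(e)\le 2ch^2\,w(M).$

**Proof.** Fix $k$, and consider the vertex sets of all small $j$-pieces with $j\le k$. Any two of them are nested or disjoint, so the maximal ones are disjoint. Each has fewer than $h$ neighbors in $M_k$, since $M_k\subseteq M_j$.

Let $e\in\mathcal E$ satisfy $2^k\le\omega(e)<2^{k+1}$. Then $e\subseteq M_k$, and $m_j(e)>0$ for some $j\le k$. So $e$ lies in the neighborhood in $M_k$ of one of the maximal sets. By Lemma 1(b), there are at most $(h^2/2)\,c\,|M_k|$ such pairs. Multiply this bound by $2^{k+1}$, sum over $k$, and apply (1). □

**Lemma 4** *For every feedback vertex set $F^*$ there is a set $M'\subseteq M$ with $w(M')\le h^2w(F^*)/K$ such that $F^*\cup M'$ meets every saturated pair.*

**Proof.** Let $e=\{a,b\}$ be disjoint from $F^*$. Any two $j$-pieces adjacent to both $a$ and $b$ form a cycle with $a$ and $b$. So at least $m_j(e)-1$ of the pieces counted by $m_j(e)$ meet $F^*$. At most $|F^*\cap V_j|$ of the $j$-pieces meet $F^*$, and a small piece is counted for at most $h^2/2$ pairs. By (1),
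$$\sum_{e:\,e\cap F^*=\emptyset}\ \sum_j2^j(m_j(e)-1)^+\;\le\;\frac{h^2}{2}\sum_j2^j|F^*\cap V_j|\;\le\;h^2w(F^*).$$
Each saturated pair $e$ disjoint from $F^*$ contributes at least $K\omega(e)$ to the left side. Let $M'$ consist of a lighter vertex from each such pair. □

Call a $j$-piece $R$ *live* if it is large, or if $N_j(R)$ contains a pair that is not saturated at level $j$. Let $a_j$ be the sum of $|N_j(R)|$ over all live $j$-pieces.

**Lemma 5** $\displaystyle\sum_j2^ja_j=O(K\,w(M)).$

**Proof.** By Lemma 1(a) and (1), the large pieces contribute at most $2c\,w(M)$.

Assign each small live $j$-piece $R$ to a pair in $N_j(R)$ that is not saturated at level $j$. Fix a pair $e$, and let $k$ be the highest level at which a piece is assigned to it. Then $e\in\mathcal E$, $\ell_k(e)<K\omega(e)$, and $2^k\le\omega(e)$. The pieces assigned to $e$ therefore contribute at most
$$h\sum_{j\le k}2^jm_j(e)\;\le\;h\left(\ell_k(e)+2^{k+1}\right)\;\le\;h(K+2)\,\omega(e).$$
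Summing over $e$ and applying Lemma 3 completes the proof. □

### 2.3 Selecting the candidates

Let $R$ be a live $j$-piece. Together with its edges to $N_j(R)$, it forms a tree in which the hubs are leaves. The *skeleton* of $R$ is the smallest subtree of this tree that contains $N_j(R)$. Its leaves are exactly the vertices of $N_j(R)$, and there are at least two of them.

For $u\notin M$, let $d_j(u)$ be the degree of $u$ in the skeleton of the live $j$-piece that contains it. Put $d_j(u)=0$ if $u$ lies in no such skeleton. A *$j$-chain* is a maximal path of degree-2 vertices in the skeleton of a live $j$-piece. On each $j$-chain we fix a vertex of least weight, its *representative*.

In a tree with $s\ge2$ leaves, the sum of $(\deg-2)^+$ over all vertices is $s-2$, and there are at most $2s-3$ maximal paths of degree-2 vertices. Hence
$$\sum_{u\notin M}(d_j(u)-2)^+\le a_j,\qquad\text{and there are at most }2a_j\ j\text{-chains}. \tag{2}$$

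Define
$$\pi(u)=\sum_j2^j\,(d_j(u)-2)^+ .$$
Let $C(G,M)$ be the set consisting of:

- all hubs;
- all vertices $u\notin M$ with $w(u)\le K\pi(u)$;
- for each $j$, those representatives of $j$-chains whose weight is at most $K2^j$.

By (2) and Lemma 5,
$$w(C(G,M))\;\le\;w(M)+3K\sum_j2^ja_j\;=\;O(K^2w(M)). \tag{3}$$

Suppose that $w(u)\le K2^j$, and that either $u\in M$ or $d_j(u)\ge2$. We define the *substitute* $\rho_j(u)$ as follows. If $u\in M$ or $d_j(u)\ge3$, then $\rho_j(u)=u$. If $d_j(u)=2$, then $\rho_j(u)$ is the representative of the $j$-chain of $u$. In every case,
$$\rho_j(u)\in C(G,M)\qquad\text{and}\qquad w(\rho_j(u))\le w(u). \tag{4}$$
For $d_j(u)\ge3$, the membership follows from $\pi(u)\ge2^j$.

**Lemma 6** *Let $Z\subseteq M$ meet every saturated pair, and let $\Gamma$ be a cycle of $G[V_j]-Z$.*

*(a) For every vertex $u\notin M$ of $\Gamma$, both edges of $\Gamma$ at $u$ belong to the skeleton of the $j$-piece containing $u$, and this piece is live.*

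*(b) For every vertex $u$ of $\Gamma$ with $w(u)\le K2^j$, the substitute $\rho_j(u)$ is defined and lies on $\Gamma$.*

**Proof.** The maximal subpath of $\Gamma-M$ through $u$ lies in a $j$-piece $R$. Its two neighbors $a,b$ on $\Gamma$ belong to $N_j(R)$. They are distinct because $\Gamma$ has at least two hubs. The pair $\{a,b\}$ avoids $Z$, so it is not saturated, and $R$ is live. The path from $a$ to $b$ through $R$ is part of the skeleton of $R$. This proves (a).

By (a), $\rho_j(u)$ is defined in part (b), and only the case $d_j(u)=2$ needs an argument. If $\Gamma$ contains a vertex of a $j$-chain, then by (a) it contains both skeleton edges at that vertex. It therefore contains the whole chain, including the representative. □

**Lemma 7** *The set $C=C(G,M)$ contains a feedback vertex set of $G$ of weight at most $\left(1+(h^2+6)/K\right)\mu(G)$.*

**Proof.** Let $F^*$ be a minimum-weight feedback vertex set, and let $M'$ be as in Lemma 4. Put
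$$F_1=F^*\cup M',\qquad Z=F_1\cap M,\qquad U=F_1\setminus C.$$
Then $Z$ meets every saturated pair and $U\subseteq F^*\setminus M$. Every $u\in U$ satisfies $\pi(u)<w(u)/K$.

For $u\in U$, let $j(u)$ be the least $j\ge0$ with $w(u)\le K2^j$. Then
$$\sum_{j<j(u)}2^j\;\le\;2w(u)/K. \tag{5}$$
Indeed, the sum is empty if $j(u)=0$, and otherwise $w(u)>K2^{j(u)-1}$.

Form $F_2$ from $F_1$ by removing every $u\in U$ and inserting $\rho_{j(u)}(u)$ whenever it is defined. By (4), we have $Z\subseteq F_2\subseteq C$ and $w(F_2)\le w(F_1)$. The graph $G-F_2$ may contain cycles. We first bound its cyclomatic number at each level, and then break these cycles with cheap vertices of $C$.

Let $\gamma_j$ be the cyclomatic number of $G[V_j]-F_2$. Let $G_j$ be the union of all cycles of that graph; its cyclomatic number is also $\gamma_j$. Since $F_1\subseteq F_2\cup U$, the graph $G_j-U$ is a forest.

No $u\in U$ with $j(u)\le j$ belongs to $G_j$. Otherwise, a cycle of $G_j$ through $u$ would lie in $G[V_{j(u)}]-Z$. By Lemma 6(b), it would contain the vertex $\rho_{j(u)}(u)$ of $F_2$, which is impossible. Every other $u\in U$ has at most $d_j(u)$ incident edges in $G_j$, by Lemma 6(a). Deleting the vertices of $U$ from $G_j$ one at a time gives
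$$\gamma_j\;\le\sum_{u\in U:\ j(u)>j}\left(1+(d_j(u)-2)^+\right).$$
Using (5), we obtain
$$\sum_j2^j\gamma_j\;\le\;\sum_{u\in U}\left(\frac{2w(u)}{K}+\pi(u)\right)\;\le\;\frac{3\mu(G)}{K}. \tag{6}$$

Now start with $Y=\emptyset$ and treat the levels in decreasing order. When level $j$ begins, $G[V_{j+1}]-F_2-Y$ is a forest. As long as $G[V_j]-F_2-Y$ has a cycle $\Gamma$, that cycle has a vertex $u$ with $w(u)<2^{j+1}\le K2^j$. Add $\rho_j(u)$ to $Y$. By Lemma 6(b) and (4), this vertex lies on $\Gamma$, belongs to $C$, and weighs less than $2^{j+1}$.

Each such step lowers the cyclomatic number of $G[V_j]-F_2-Y$, so there are at most $\gamma_j$ steps at level $j$. By (6), the final set satisfies $w(Y)\le6\mu(G)/K$. Since $V_0=V(G)$, the set $F_2\cup Y\subseteq C$ is a feedback vertex set. Its weight is at most $w(F^*)+w(M')+w(Y)$, which gives the stated bound. □

We now return to a graph $G$ for which no set $M$ is given.

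**Algorithm Candidates** (*Input:* $(G,w)$ and $\varepsilon$; *Output:* a vertex set $C$);

1. $K\leftarrow\lceil(2h^2+14)/\varepsilon\rceil$;
2. Find $P$ and $M$ as in Lemma 2;
3. In $G-P$, compute the pieces, saturated pairs, and skeletons of all levels;
4. $C\leftarrow P\cup C(G-P,M)$.

**Theorem 8** *Let $G$ have no $K_h$ minor and let $0<\varepsilon\le1$. Algorithm* Candidates *runs in polynomial time. Its output $C$ satisfies $w(C)=O(\mu(G)/\varepsilon^3)$ and contains a feedback vertex set of $G$ of weight at most $(1+\varepsilon)\mu(G)$.*

**Proof.** Each level can be processed in polynomial time. Lemma 2 and (3) give $w(C)=O(K^3\mu(G))$. Adding $P$ to the solution that Lemma 7 provides for $G-P$ gives a feedback vertex set of $G$ inside $C$. Its weight is at most
$$\left(1+\frac{h^2+6}{K}\right)\bigl(w(P)+\mu(G-P)\bigr)\;\le\;\left(1+\frac{h^2+6}{K}\right)\left(1+\frac1K\right)\mu(G)\;\le\;(1+\varepsilon)\mu(G),$$
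where the last step uses $(h^2+7)/K\le\varepsilon/2$. □

## 3 The Approximation Scheme

We use two published results.

**(A)** For fixed $h$ and every $k\ge1$, the vertices of a $K_h$-minor-free graph can be partitioned in polynomial time into $k+1$ classes so that deleting any one class leaves treewidth $O(k)$. This is due to Demaine, Hajiaghayi, and Kawarabayashi [DeHK05], following DeVos et al. [DeV+04].

**(B)** The WFVS problem in graphs of treewidth $t$ can be solved deterministically in time $2^{O(t)}N^{O(1)}$. A tree decomposition of width $O(t)$ is found by [BoD+16], and the dynamic program is given in [BoCKN15, FLPS17].

### 3.1 Graphs with blackout vertices

Result (A) does not apply directly, because every class may contain blackout vertices. Deleting all the neighbors of those vertices instead can be too expensive. The next lemma deletes only some of their neighbors.

**Lemma 9** *Let $G'$ be a $K_h$-minor-free graph whose vertices are partitioned into an independent set $B$ and a set $C$ with positive integer weights. For every $k\ge1$, one can find in polynomial time a set $X\subseteq C$ such that $w(X)=O(w(C)/k)$ and $G'-X$ has treewidth $O(k)$.*

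**Proof.** Fix a linear order of $C$ by nonincreasing weight. For $b\in B$, let $z_1(b),z_2(b),\dots$ be its distinct neighbors in this order, and let $Z_i(b)=\{z_1(b),\dots,z_i(b)\}$. The sets $Z_i(b)$ with $1\le i<h$ are called *prefixes*. For each set that occurs as a prefix, choose one vertex of $B$ that has this prefix to be its *owner*. Define
$$D(b)=\{z_i(b):\ i\ge h,\ \text{ or } i<h \text{ and } b\text{ owns }Z_i(b)\},$$
and put $D(v)=\{v\}$ for $v\in C$.

We first bound the total weight of these sets. Fix a level $j$ and put $S=C\cap V_j$. The neighbors of $b$ in $S$ form an initial segment of its list. By Lemma 1(a), there are at most $c|S|$ pairs $(b,i)$ with $i\ge h$ and $z_i(b)\in S$. The pairs $(b,i)$ with $i<h$ and $z_i(b)\in D(b)\cap S$ correspond to distinct prefixes contained in $S$. Such a prefix is determined by $i$ and the neighborhood of $b$ in $S$, so by Lemma 1(b) there are at most $hc|S|$ of them. It follows from (1) that
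$$\sum_{b\in B}w(D(b))\;\le\;\sum_j2^j(h+1)\,c\,|C\cap V_j|\;\le\;2(h+1)\,c\,w(C).$$

Apply (A), and let $Y$ be a class that minimizes $\sum_{v\in Y}w(D(v))$. Put $X=\bigcup_{v\in Y}D(v)$. Then $w(X)=O(w(C)/k)$ and $Y\cap C\subseteq X$.

Take a tree decomposition of width $O(k)$ of $G'-Y-X$. For each $b\in B\setminus Y$, add to every bag containing $b$ the vertices $z_i(b)\notin X$ with $i<h$. These vertices are adjacent to $b$, so the result is still a tree decomposition. Each bag grows by a factor of at most $h$.

It remains to insert the vertices $b\in B\cap Y$. If $b$ has no neighbor outside $X$, give it a bag of its own. Otherwise, let $i$ be the largest index with $z_i(b)\notin X$. Then $i<h$, because $D(b)\subseteq X$. Let $b'$ be the owner of $Z_i(b)$. We have $z_i(b)=z_i(b')\in D(b')$, and this vertex is not in $X$, so $b'\notin Y$. Every bag containing $b'$ therefore contains $Z_i(b)\setminus X$, which is the whole neighborhood of $b$ in $G'-X$. Attach to one such bag a new leaf bag consisting of $b$ and this neighborhood.

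The new bags have at most $h$ vertices. Since $B$ is independent, all edges of $G'-X$ are now covered. □

### 3.2 The algorithm

In the following algorithm, $\lambda=\lambda(h)$ is a sufficiently large constant.

**Algorithm MinorFreeFVS** (*Input:* $(G,w)$ and $\varepsilon$; *Output:* a feedback vertex set $F$);

1. $C\leftarrow$ Candidates$(G,w,\varepsilon/2)$;
2. Obtain $G'$ by contracting each component of $G-C$ to a single blackout vertex, keeping parallel edges;
3. Find $X\subseteq C$ by applying Lemma 9 to $G'$ with $k=\lceil\lambda/\varepsilon^4\rceil$;
4. Using (B), find a minimum-weight feedback vertex set $S$ of $G'-X$;
5. $F\leftarrow X\cup S$.

**Theorem 10** *For every fixed graph $H$, there is a deterministic algorithm that, given an $H$-minor-free weighted graph $(G,w)$ and $0<\varepsilon\le1$, finds a feedback vertex set of weight at most $(1+\varepsilon)\mu(G)$ in time $2^{O(1/\varepsilon^4)}N^{O(1)}$. The hidden constants depend only on $H$.*

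**Proof.** Normalize the input as at the start of Section 2, and run MinorFreeFVS. By Theorem 8, $G-C$ is a forest. Contracting the edges of a forest does not change the cyclomatic number. Hence a subset of $C$ is a feedback vertex set of $G$ if and only if it is one of $G'$, where two parallel edges count as a cycle.

The graph $G'$ is a minor of $G$, and its contracted vertices form an independent set. So Lemma 9 applies. For large enough $\lambda$, it gives
$$w(X)=O\!\left(\frac{\mu(G)}{\varepsilon^3k}\right)\le\frac{\varepsilon}{2}\,\mu(G).$$

By Theorem 8, $C$ contains a feedback vertex set $F'$ of $G$ with $w(F')\le(1+\varepsilon/2)\mu(G)$. The set $F'\setminus X$ is a feedback vertex set of $G'-X$. Therefore $S\subseteq C$ and $w(S)\le w(F')$. It follows that $X\cup S$ is a feedback vertex set of $G$ of weight at most $(1+\varepsilon)\mu(G)$.

Steps 1–3 take time polynomial in $N$ and $1/\varepsilon$. In Step 4 the treewidth is $O(1/\varepsilon^4)$. Parallel edges and infinite weights are removed as in Section 2, which preserves this bound. Result (B) then gives the stated running time. □

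## 4 The Loop Cutset Problem

Let $D$ be a directed acyclic graph with vertex weights. A *loop* of $D$ is a cycle of its underlying undirected graph. A *loop cutset* contains, from every loop, a vertex that is the tail of at least one edge of that loop.

The *splitting graph* $D_s$ of [BaGNR98] has two adjacent vertices for each vertex $v$ of $D$: a blackout vertex $v_{\rm in}$, and a vertex $v_{\rm out}$ of weight $w(v)$. Each directed edge from $u$ to $v$ becomes an edge between $u_{\rm out}$ and $v_{\rm in}$. For a Bayesian network, $D_s$ is its factor graph. By [BaGNR98, Lemma 14], the map $v\mapsto v_{\rm out}$ identifies the loop cutsets of $D$ with the finite-weight feedback vertex sets of $D_s$, and it preserves weight. Applying Theorem 10 to $D_s$ yields the following.

**Theorem 11** *Fix a graph $H$. If $D_s$ is $H$-minor-free, then a loop cutset of $D$ of weight at most $1+\varepsilon$ times the minimum can be found deterministically in time $2^{O(1/\varepsilon^4)}N^{O(1)}$.*

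The hypothesis holds, for example, when $D$ has a plane drawing in which the edges entering each vertex are consecutive around it, since $D_s$ is then planar. Planarity of $D$ alone does not imply the hypothesis.

Pearl's method of conditioning [Pe86] solves one tree-structured problem for each assignment of values to a loop cutset. The natural weight of a variable is therefore the logarithm of its domain size, rounded to sufficient precision. Suppose the best loop cutset requires $T$ assignments. A performance ratio of 2 guarantees only $T^2$ assignments, whereas for the networks of Theorem 11 we obtain $T^{1+\varepsilon}$. Theorem 10 gives the same improvement for the cutset method in constraint networks that exclude a fixed minor.

## 5 Discussion

Among minor-closed classes, Theorem 10 is as general as possible unless P = NP. The only such class that it omits is the class of all graphs, and there the reduction from vertex cover in [BaGNR98] rules out an approximation scheme. Nor does the theorem extend to graphs that can be drawn with at most one crossing per edge, since every graph acquires such a drawing when its edges are subdivided by enough blackout vertices. The dependence on $1/\varepsilon$ cannot be made polynomial either, because the problem with unit weights is NP-hard in planar graphs.

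The contraction in Step 2 cannot be omitted. With weights, deleting a light set of vertices does not by itself produce bounded treewidth.

**Proposition 12** *For every $t\ge2$ there is a planar graph $G$ with weights in $\{1,\infty\}$ and $0<\mu(G)<\infty$ such that $G-X$ has treewidth at least $t/2$ whenever $w(X)\le\mu(G)/2$.*

**Proof.** We construct plane graphs $G_i$, each with two terminals on the outer face. The graph $G_0$ has two blackout terminals and one *connector* of weight 1 adjacent to both. To build $G_i$, take a $t\times t$ grid of blackout vertices. Replace each vertical edge by a copy of $G_{i-1}$ whose terminals are the ends of that edge. Add one new blackout terminal adjacent to the left ends of the odd rows, and another adjacent to the right ends of the even rows.

By induction, the blackout vertices of $G_i$ induce two trees, one for each terminal, and every connector joins the two trees. So $\mu(G_i)$ is one less than the number of connectors. Also, the terminals of a copy remain connected inside it as long as one of its connectors survives.

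Let $G=G_{2t}$, and let $X$ be a set of connectors such that $G-X$ has treewidth less than $t/2$. In each copy of $G_i$ with $i\ge1$, at least $t/2$ of the $t(t-1)$ copies of $G_{i-1}$ lose all their connectors. Otherwise more than $t/2$ columns would stay connected, giving a grid minor of treewidth greater than $t/2$. By induction, the fraction of connectors that survive in $G$ is at most $(1-1/(2t))^{2t}<1/2$. Hence $w(X)>\mu(G)/2$. □

Three questions remain. The first is whether the factor $2^{O(1/\varepsilon^4)}$ can be lowered to $2^{O(1/\varepsilon)}$, as in Baker's scheme for vertex cover. The second is whether Theorem 11 holds for all planar networks. The third is whether there is an efficient scheme, in minor-free graphs, for deleting vertices of least weight so as to reach a prescribed constant treewidth; a constant ratio is known in all graphs [Wl25]. The proof of Lemma 7 does not carry over to that problem, because it relies on one deletion being enough to lower the cyclomatic number.
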